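\documentclass[amsmath,amssymb,aps,prl,reprint]{revtex4-2}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbf R}
\newcommand{\diag}{\operatorname{diag}}
\begin{document}

\title{Global stability in every environment forces a nondegenerate MacArthur ecosystem to solve a quadratic program}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
MacArthur's consumer resource model is dual to a quadratic program when each yield is a consumer factor times a resource factor. We prove a converse. Allow arbitrary yields on any consumer--resource network, subject to an explicit nondegeneracy condition that excludes a set of measure zero. The resources then converge in every environment to a state independent of the positive initial condition if and only if the model is the ecological dual of a quadratic program. Any violation of the duality, however small, produces alternative stable states or unending fluctuations, for an open set of environments and a set of initial conditions of positive measure. This includes webs with two consumers and two resources whose coexistence state is linearly stable whenever it exists. We also prove a local converse for generic nonlinear growth laws with at least three resources of adjustable turnover speed.
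\end{abstract}

\maketitle

Optimization principles are among the few tools that predict the fate of an ecosystem with many species. MacArthur found one for competition over self-renewing resources \cite{macarthur}. Mehta, Cui, Wang and Marsland identified his model as the dynamical dual of a quadratic program (QP), in which resources are variables and species are Lagrange multipliers \cite{mehta}. The idea was later extended to general niche models with symmetric interactions \cite{mepp}. These principles need an exact relation between what a consumer takes from its environment and what it gains. In MacArthur's model this relation has long been known to imply global stability \cite{volterra,case}.

Much less is known in the other direction, and the available evidence suggests that the relation can be relaxed. With two consumers and two resources, local stability of coexistence is decided by inequalities, which survive small changes in the yields \cite{hsu,tilman}. For large random ecosystems, mean-field calculations find a stable phase that persists up to a finite level of non-reciprocity \cite{blumenthal}; see \cite{beyond,supply} for recent developments. Non-convergent behavior is known in particular parameter ranges, notably heteroclinic cycles among two predators and two prey \cite{kirlinger,schreiber,hs}. We know of no earlier characterization of the webs whose global stability is independent of the environment.

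In this paper we give one for MacArthur's model with arbitrary yields. Among nondegenerate webs of any size and any network structure, the webs that forget their initial condition in every environment are exactly the ecological duals of QPs. Only mortality rates, resource growth rates and carrying capacities are varied. The interaction coefficients stay fixed.

The main difficulty is the smallest nontrivial web, with two consumers and two resources. Here linear analysis can show no instability in any environment. We construct attractors far from equilibrium instead, the principal one being a cycle of three population outbreaks. We then treat generic nonlinear models with at least three resources. When resource turnover speeds may also vary, we show that the symmetry condition of \cite{mepp} is necessary even for local stability. All proofs are in the appendices.

\section*{Ecosystems that optimize}

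Consider $S$ consumers with abundances $\lambda_i$ and $M$ resources with abundances $R_\alpha$:
\begin{equation}
\begin{aligned}
\frac{d\lambda_i}{dt}&=\lambda_i\Big(\sum_\alpha c_{i\alpha}R_\alpha-m_i\Big),\\
\frac{dR_\alpha}{dt}&=R_\alpha\Big(k_\alpha-r_\alpha R_\alpha-\sum_i e_{i\alpha}\lambda_i\Big).
\end{aligned}
\label{model}
\end{equation}
A \emph{web} is a pair $(c,e)$ of nonnegative $S\times M$ matrices with the same zero entries. Consumer $i$ \emph{eats} resource $\alpha$ if $c_{i\alpha}>0$, and its yield is then $c_{i\alpha}/e_{i\alpha}$. An \emph{environment} is a triple $(m,k,r)$ of positive vectors. The carrying capacities are $K_\alpha=k_\alpha/r_\alpha$. A state or solution is \emph{positive} if all abundances are positive. A steady state is \emph{uninvadable} if no absent consumer or resource has a positive per-capita growth rate. It is \emph{linearly unstable} if its Jacobian has an eigenvalue with positive real part.

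We call a web \emph{reciprocal} if there are positive numbers $a_i,b_\alpha$ such that
\begin{equation}
a_i c_{i\alpha}=b_\alpha e_{i\alpha}\qquad\text{for all }i,\alpha .
\label{recip}
\end{equation}
To such a web we attach the program
\begin{equation}
\begin{aligned}
&\underset{\R\ge0}{\text{minimize}} && f(\R)=\tfrac12\sum_\alpha b_\alpha r_\alpha(R_\alpha-K_\alpha)^2\\
&\text{subject to} && \sum_\alpha c_{i\alpha}R_\alpha\le m_i,\quad i=1,\dots,S.
\end{aligned}
\label{qp}
\end{equation}
Let $\mathcal L$ be its Lagrangian, with multipliers $\tilde\lambda_i=a_i\lambda_i$. Condition \eqref{recip} says precisely that \eqref{model} can be written as
\[
\frac{d\tilde\lambda_i}{dt}=\tilde\lambda_i\frac{\partial\mathcal L}{\partial\tilde\lambda_i},\qquad
b_\alpha\frac{dR_\alpha}{dt}=-R_\alpha\frac{\partial\mathcal L}{\partial R_\alpha}.
\]
This is the ecological dual of \cite{mehta}, with arbitrary units and rate constants.

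\section*{The converse of the duality}

Reciprocity is a condition on the cycles of the feeding network. A \emph{ring} consists of $n\ge2$ consumers and $n$ resources, labeled modulo $n$, such that among these resources consumer $i$ eats exactly $i$ and $i+1$. Define
\begin{equation}
\rho_c=\prod_{i=1}^n\frac{c_{i,i+1}}{c_{ii}},\qquad
\rho_e=\prod_{i=1}^n\frac{e_{i,i+1}}{e_{ii}} .
\label{rho}
\end{equation}
Reversing the direction of the ring inverts both numbers. A web is reciprocal exactly when $\rho_c=\rho_e$ on every ring (Appendix \ref{app:ring}).

We call a web \emph{nondegenerate} if $\rho_c\ne1$ and $\rho_e\neq1$ on every ring with $n$ even. Equivalently, the $n\times n$ blocks of $c$ and $e$ on every ring are invertible. For each feeding network this excludes a set of coefficients of measure zero. If every consumer eats every resource, it says that no $2\times2$ minor of $c$ or $e$ vanishes.

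\begin{theorem}\label{main}
For a nondegenerate web, the following are equivalent.

(a) The web is reciprocal, so that \eqref{model} is the ecological dual of \eqref{qp}.

(b) In every environment there is an $\R^*$ such that $\R(t)\to\R^*$ along every positive solution.

(c) In each of a dense set of environments there is an $\R^*$ such that $\R(t)\to\R^*$ for almost every positive initial condition.

When these hold, $\R^*$ is the solution of \eqref{qp}. When they fail, one of the following holds throughout a nonempty open set of environments.

(i) Two nonempty open sets of positive initial conditions keep $\R(t)$ in disjoint compact sets for all $t\ge0$.

(ii) For almost every initial condition in a nonempty open set of positive states, $\R(t)$ has no limit.
\end{theorem}

The implication (a)$\Rightarrow$(b) is classical \cite{volterra,case} and is recalled in Appendix \ref{app:suff}. The implication (b)$\Rightarrow$(c) is trivial. The new statement is that a non-reciprocal web satisfies (i) or (ii), and either of these contradicts (c).

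Some nondegeneracy assumption is needed. Take two consumers with identical rows of $c$. If $m_1\ne m_2$, one of them dies out exponentially fast, and the argument of Appendix \ref{app:suff} applies to the other with an integrable error. So (c) holds whatever $e$ may be.

To prove the theorem we select a ring with $\rho_c\ne\rho_e$ and an environment in which all other populations remain rare. If the blocks of $c$ and $e$ on the ring have determinants of opposite sign, we obtain two stable states. If the signs agree and $n\ge3$, we obtain a growing wave that travels around the ring. This is the mechanism by which asymmetric hopping creates complex spectra in \cite{hatano}. Neither construction is available when $n=2$ and the signs agree.

\section*{Two consumers and two resources}

Let $S=M=2$ with all coefficients positive. Then $\rho_c=c_{12}c_{21}/(c_{11}c_{22})$ measures the overlap in what the two consumers need, and $\rho_e$ measures the overlap in what they deplete. For a nondegenerate web we may label the resources so that $\rho_c<1$.

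\begin{theorem}\label{two}
Let $c$ and $e$ be positive $2\times2$ matrices with $\rho_c<1$.

(1) If $\rho_e>1$, some environment has two linearly stable steady states.

(2) If $\rho_e<\rho_c$, then in some environment a nonempty open set of positive solutions approaches a heteroclinic cycle on the boundary, and $\R(t)$ has no limit along them.

(3) If $\rho_c<\rho_e<1$, then some environment has a nonconstant positive periodic solution. It also has a nonempty open set of solutions along which all four abundances stay bounded away from zero and $\R(t)$ has no limit.

In cases (2) and (3), the positive steady state is linearly stable in every environment in which it exists.
\end{theorem}

The local statements are classical \cite{hsu,tilman}, and the cycle in (2) is the one studied in \cite{kirlinger,schreiber,hs}. We include proofs because we need versions that withstand forcing by the rest of a web. Case (3) closes the remaining gap. In that range the product of rates around the boundary cycle favors escape, while the coexistence state is locally attracting. A different attractor has to be found between them.

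We find it in an environment with large carrying capacities. Most of the time all four populations are very small and the resources grow exponentially. Occasionally a resource blooms, a consumer responds, and both crash. On a logarithmic scale each such outbreak acts as an explicit map. For every pair $\rho_c<\rho_e<1$ we give an environment in which these maps have a stable cycle of three outbreaks. Consumer 1 breaks out on resource 1, then consumer 1 on resource 2, then consumer 2 on resource 2. The mismatch in yields amplifies the cycle, and the self-limitation of resource 1 saturates it. Appendix \ref{app:out} solves the cycle and transfers it to the differential equations.

Cases (2) and (3) also give families of counterexamples to the Hofbauer--Sigmund conjecture that D-stability of a Lotka--Volterra interaction matrix implies global stability \cite{hs}. We claim no priority for its failure. Reference \cite{dai} proves it for three species and reports an earlier computer-assisted counterexample with four. Theorem \ref{main} requires more than an example, namely a failure for \emph{every} web in these two ranges.

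\section*{Generalized consumer resource models}

A local converse holds without linear growth laws or logistic supply. Consider
\begin{equation}
\begin{aligned}
\frac{d\lambda_i}{dt}&=\lambda_i\big(g_i(\R)-m_i\big),\\
\frac{dR_\alpha}{dt}&=\omega_\alpha\Big(h_\alpha(R_\alpha)-\sum_i\lambda_i q_{i\alpha}(\R)\Big),
\end{aligned}
\label{general}
\end{equation}
where $g_i$ and $q_{i\alpha}$ are continuously differentiable. Each resource is either self-renewing, $h_\alpha=R_\alpha(k_\alpha-r_\alpha R_\alpha)$, or externally supplied, $h_\alpha=k_\alpha-r_\alpha R_\alpha$. The environment now includes the turnover speeds $\omega_\alpha>0$.

\begin{theorem}\label{nonlin}
Let $S\ge2$ and $M\ge3$, and let $\R^\circ$ be a positive vector with all $g_i(\R^\circ)>0$. Suppose that the matrices $c_{i\alpha}=\partial_\alpha g_i(\R^\circ)$ and $e_{i\alpha}=q_{i\alpha}(\R^\circ)$ are positive and have no vanishing $2\times2$ minor. If $(c,e)$ is not reciprocal, then for some positive $m,k,r,\omega$ the system \eqref{general} has an uninvadable, linearly unstable steady state with resource vector $\R^\circ$.
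\end{theorem}

Thus stability of uninvadable states in all these environments forces a factorization $a_i(\R)\,\partial_\alpha g_i=b_\alpha(\R)\,q_{i\alpha}$ at every such point. Up to notation, this is the relation from which the minimum environmental perturbation principle is derived in \cite{mepp}.

\section*{Discussion}

For nondegenerate webs in MacArthur's model, the duality with QP can be characterized by dynamics alone. It holds if and only if the final resource levels never depend on history and are always reached. Since the feeding network is arbitrary, no choice of architecture makes up for a mismatch of yields around a single ring.

This is consistent with the finite thresholds predicted for random ecosystems \cite{blumenthal}, which concern typical environments. Our environments form an open set, but they are chosen with knowledge of the web and have weak resource self-limitation. We do not claim that they are typical. They show a form of the paradox of enrichment \cite{rosenzweig} that requires no saturating functional response.

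Two questions remain open. One is how much enrichment is needed for a given mismatch. The other is whether the analogous converse of Volterra's theorem holds for food webs with three or more trophic levels.

\onecolumngrid
\appendix

\section{Convergence of reciprocal webs}\label{app:suff}

Write $z=(\lambda,\R)$, and write \eqref{model} as $\dot z_\nu=z_\nu G_\nu(z)$. For any web, choose $L>0$ with $Le_{i\alpha}\ge c_{i\alpha}$ and put $B=\sum_i\lambda_i+L\sum_\alpha R_\alpha$. Then
\begin{equation}
\dot B\le-\sum_i m_i\lambda_i+L\sum_\alpha R_\alpha(k_\alpha-r_\alpha R_\alpha)\le \text{const}-(\min_i m_i)B .
\label{biomass}
\end{equation}
So every solution is bounded, together with its derivatives. If some $r_\alpha$ vanish, the first inequality still gives $\dot B\le(\max_\alpha k_\alpha)B$.

Now let the web be reciprocal. The program \eqref{qp} is feasible and strictly convex, and its constraints are linear. It therefore has a unique minimizer $\R^*$, with Karush--Kuhn--Tucker multipliers $a_i\lambda_i^*$. By \eqref{recip}, the optimality conditions say exactly that $z^*=(\lambda^*,\R^*)$ is an uninvadable steady state. Volterra's function
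\[
V=\sum_i a_i(\lambda_i-\lambda_i^*\ln\lambda_i)+\sum_\alpha b_\alpha(R_\alpha-R_\alpha^*\ln R_\alpha)
\]
is bounded below. The cross terms in its derivative cancel by \eqref{recip}, leaving
\[
\dot V=-\sum_\alpha b_\alpha r_\alpha(R_\alpha-R_\alpha^*)^2+\sum_i a_i\lambda_iG_i(z^*)+\sum_\alpha b_\alpha R_\alpha G_\alpha(z^*).
\]
Every term is nonpositive, hence integrable, and is uniformly continuous. So every term tends to zero. This gives $\R(t)\to\R^*$, and $\lambda_i(t)\to0$ whenever $G_i(z^*)<0$.

We will also use a fact that holds for any web. If $R_\alpha(t)$ has a positive limit, then $\dot R_\alpha\to0$ because $\ddot R_\alpha$ is bounded. Hence
\begin{equation}
\sum_i e_{i\alpha}\lambda_i(t)\to k_\alpha-r_\alpha\lim_{t\to\infty}R_\alpha(t).
\label{barb}
\end{equation}

\section{Reduction to a single ring}\label{app:ring}

Assign to each cycle of the bipartite feeding graph the alternating product of the yields along it. Equation \eqref{recip} can always be solved on a spanning forest. The solution is valid on all edges exactly when all these products equal 1. In particular, a web without cycles is reciprocal.

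A chord splits a cycle into two shorter cycles whose products multiply to the original one. So a shortest cycle with product different from 1 has no chord, and is a ring. The product around a ring is $\rho_c/\rho_e$. Hence a web is non-reciprocal exactly when it contains a ring with $\rho_c\ne\rho_e$.

Fix such a ring and regard it as an ecosystem in its own right. In statements about the ring, $c$ and $e$ denote its $n\times n$ blocks. We have
\begin{equation}
\det c=\big(1-(-1)^n\rho_c\big)\prod_i c_{ii},\qquad \det e=\big(1-(-1)^n\rho_e\big)\prod_i e_{ii}.
\label{dets}
\end{equation}

An \emph{$\eta$-forced solution} solves the ring equations after continuous functions of time, each bounded by $\eta$ in absolute value, are added to the rates $G_\nu$. A compact set $\mathcal N$ of ring states is a \emph{trap} if there are $\eta>0$ and a nonempty open set $U$ of positive states such that every $\eta$-forced solution starting in $U$ stays in $\mathcal N$ for all $t\geq0$.

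\begin{lemma}\label{lift}
Fix an environment for the ring.

(A) If there are two traps with disjoint projections onto the resource coordinates, then (i) of Theorem \ref{main} holds for the whole web on a nonempty open set of environments.

(B) Suppose that $\det c\,\det e>0$ and that the ring has a positive steady state $z^\circ$. If some trap omits $z^\circ$, or if $z^\circ$ is linearly unstable, then (ii) holds for the whole web on a nonempty open set of environments. In the first case no null set of initial conditions needs to be removed.
\end{lemma}

\begin{proof}
\emph{Keeping the rest of the web rare.} Let $\mathcal N$ be a trap, with associated $U$ and $\eta$. Give each consumer outside the ring a mortality so large that its growth rate is below $-1$ whenever the ring state is within distance 1 of $\mathcal N$ and the outside resources are at most 1. Give each outside resource $r_\beta=1$ and $k_\beta=\eta'/2$, where $0<\eta'<1$. Start the ring in $U$ and all outside abundances in $(0,\eta')$.

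As long as the ring is within distance 1 of $\mathcal N$, no outside abundance can reach $\eta'$. If $\eta'$ is small, the ring variables then form an $\eta$-forced solution, so they remain in $\mathcal N$. By continuity both statements hold for all time, and the outside consumers tend to zero. The same argument works in all sufficiently nearby environments, since a small change of the ring parameters is one more small forcing. Applying it to two traps at once proves (A).

For (B), use the trap that omits $z^\circ$ if there is one. Otherwise use $\{B\le B_0\}$ with $B_0$ large. This is a trap because an estimate of the form \eqref{biomass} survives small forcing.

\emph{Uniqueness of the uninvadable state.} Since $c$ and $e$ are invertible, every ring environment near the given one has a positive steady state $\tilde z$ near $z^\circ$. We claim that it has no other uninvadable steady state. Its growth rates are
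\[
G(z)=-Q(z-\tilde z),\qquad Q=\begin{pmatrix}0&-c\\ e^T&\diag r\end{pmatrix},\qquad \det Q=\det c\,\det e>0 .
\]
A proper principal submatrix of $Q$ describes a web without cycles. By \eqref{recip}, a positive rescaling of its rows makes it antisymmetric plus nonnegative diagonal, so its determinant is nonnegative. Expanding in principal minors gives $\det(Q+\Theta)>0$ for every nonnegative diagonal matrix $\Theta$.

Let $\bar z$ be an uninvadable steady state and put $d=\bar z-\tilde z$. For each $\nu$, either $(Qd)_\nu=0$, or else $d_\nu<0$ and $(Qd)_\nu>0$. So $(Q+\Theta)d=0$ for some such $\Theta$, and $d=0$.

\emph{Identifying possible limits.} Suppose that $\R(t)$ converges along one of the solutions constructed above. The outside populations then contribute convergent terms to the growth rates of the ring. Absorb their limits into the ring environment. The resulting environment is as close to the given one as we wish. Denote its growth rates by $\tilde G$ and its positive steady state by $\tilde z$.

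Let $\bar z$ be a limit point of the time averages of the ring variables. Along the corresponding sequence of times, $\tilde G_\nu(\bar z)=\lim t^{-1}\ln z_\nu(t)\le0$. Equality holds for every resource with a positive limit. A consumer with $\tilde G_i(\bar z)<0$ tends to zero, because its growth rate converges to this value. So $\bar z$ is an uninvadable steady state, and $\bar z=\tilde z$.

All ring resources therefore have positive limits. By \eqref{barb} and the invertibility of $e$, the ring variables converge to $\tilde z$. This is impossible if the compact set $\mathcal N$ omits $z^\circ$, provided $\eta'$ and the neighborhood of environments are small.

Suppose instead that $z^\circ$ is linearly unstable. We have shown that the full solution converges to a steady state near $(z^\circ,0)$. The Jacobian there is close to a block triangular matrix that has the ring Jacobian at $z^\circ$ as a diagonal block. So this steady state is linearly unstable too.

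By the center-stable manifold theorem \cite{shub}, each linearly unstable steady state has a neighborhood such that the points whose forward orbits stay in it lie on a submanifold of positive codimension. As in \cite{pp}, countably many such neighborhoods cover all these steady states. Preimages of null sets under the flow at integer times are null. Hence the initial conditions for which $\R(t)$ converges form a null set.
\end{proof}

By nondegeneracy, $\det c\,\det e\ne0$ on the ring. Appendix \ref{app:lin} verifies the hypotheses of Lemma \ref{lift} when this product is negative, and when it is positive with $n\ge3$. If it is positive and $n=2$, then by \eqref{dets} we may orient the ring so that $\rho_c,\rho_e<1$. Appendices \ref{app:het} and \ref{app:out} treat $\rho_e<\rho_c$ and $\rho_c<\rho_e$. Together these four cases prove Theorems \ref{main} and \ref{two}.

\section{Rings decided by linear analysis}\label{app:lin}

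\subsection*{Determinants of opposite sign}

By \eqref{dets}, $n$ is even, and we may orient the ring so that $\rho_c<1<\rho_e$. These two inequalities allow us to choose positive $m$ and $k$ with
\[
c_{i,i+1}\frac{m_{i+1}}{c_{i+1,i+1}}<m_i,\qquad k_{i+1}<e_{i,i+1}\frac{k_i}{e_{ii}}\qquad\text{for all } i \bmod n .
\]
Take $r>0$ small. Consider the steady state with $R_i=m_i/c_{ii}$ and $\lambda_i=(k_i-r_iR_i)/e_{ii}$ for odd $i$, and with all even consumers and resources absent. The displayed inequalities give every absent population a negative growth rate. The populations present form uncoupled pairs, each having a Jacobian with negative trace and positive determinant. So this state is linearly stable.

The same holds with odd and even exchanged. Small sublevel sets of quadratic Lyapunov functions at the two states, intersected with the nonnegative orthant, are traps. Lemma \ref{lift}(A) applies.

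\subsection*{Determinants of equal sign, $n\ge3$}

Any positive $(\lambda^\circ,\R^\circ)$ is a steady state for suitable positive $m$ and $k$, whatever the value of $r\geq0$. Put $\vartheta=(\rho_c\rho_e)^{1/n}$ and choose the steady state so that
\[
\lambda_i^\circ c_{ii}e_{ii}R_i^\circ=1,\qquad \lambda_i^\circ c_{i,i+1}e_{i,i+1}R_{i+1}^\circ=\vartheta .
\]
These equations can be solved one after another around the ring, and the value of $\vartheta$ makes the last one consistent.

At $r=0$ the eigenvalues of the Jacobian are $\pm\sqrt{-\mu}$, where $\mu$ runs over the eigenvalues of $T=\diag(\lambda^\circ)\,c\,\diag(\R^\circ)\,e^T$. This matrix is cyclic tridiagonal, with
\[
T_{ii}=1+\vartheta,\qquad T_{i,i+1}T_{i+1,i}=\vartheta,\qquad \prod_iT_{i,i+1}=\rho_c .
\]
A diagonal similarity turns it into the circulant matrix with off-diagonal entries $\rho_c^{1/n}$ and $\rho_e^{1/n}$. One eigenvalue $\mu$ therefore has imaginary part $(\rho_c^{1/n}-\rho_e^{1/n})\sin(2\pi/n)\ne0$. Then one of $\pm\sqrt{-\mu}$ has positive real part. This persists for small $r>0$, and Lemma \ref{lift}(B) applies.

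\section{The ring with $n=2$: local stability and the boundary cycle}\label{app:het}

\subsection*{Local stability}

Let $\rho_c,\rho_e<1$ and let $(\lambda^\circ,\R^\circ)$ be a positive steady state. The $2\times2$ matrix $T'=e^T\diag(\lambda^\circ)c$ has positive entries and positive determinant. So $\Delta T'$ is symmetric positive definite for some positive diagonal matrix $\Delta$.

Let $\mu$ be an eigenvalue of the Jacobian and $y$ the resource part of an eigenvector. Then $y\ne0$ because $e$ is invertible, and
\[
\big(\mu^2\diag(\R^\circ)^{-1}+\mu\diag r+T'\big)y=0 .
\]
Multiplying on the left by $\bar y^T\Delta$ gives a quadratic equation for $\mu$ with positive coefficients. Hence $\operatorname{Re}\mu<0$, which is the last assertion of Theorem \ref{two}.

\subsection*{Parameters}

Put $\hat c_{i\alpha}=c_{i\alpha}/m_i$ and $\hat e_{i\alpha}=e_{i\alpha}/k_\alpha$, and define
\begin{equation}
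\gamma_1=\frac{\hat c_{21}}{\hat c_{11}},\quad
\gamma_2=\frac{\hat c_{12}}{\hat c_{22}},\quad
\epsilon_1=\frac{\hat e_{12}}{\hat e_{11}},\quad
\epsilon_2=\frac{\hat e_{21}}{\hat e_{22}},\qquad\text{so that}\qquad
\gamma_1\gamma_2=\rho_c,\quad\epsilon_1\epsilon_2=\rho_e .
\label{ratios}
\end{equation}
By choosing $m$ and $k$ we can give these four ratios any positive values with the stated products. If all four are less than 1, the equations $\hat c\,\R=\mathbf 1$ and $\hat e^T\lambda=\mathbf 1$ have positive solutions. A positive steady state $z^\circ$ then exists for all small $r$.

\subsection*{The case $\rho_e<\rho_c<1$}

We use the method of average Lyapunov functions \cite{hs}. Choose all four ratios less than 1. Let $E_{i\alpha}$ be the steady state containing only consumer $i$ and resource $\alpha$. At $r=0$ the two absent populations have the following growth rates:
\[
\begin{array}{c|ll|ll}
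 &\text{invader}&\text{rate}&\text{decliner}&\text{rate}\\\hline
E_{11}&R_2&k_2(1-\epsilon_1)&\lambda_2&-m_2(1-\gamma_1)\\
E_{12}&\lambda_2&m_2(1-\gamma_2)/\gamma_2&R_1&-k_1(1-\epsilon_1)/\epsilon_1\\
E_{22}&R_1&k_1(1-\epsilon_2)&\lambda_1&-m_1(1-\gamma_2)\\
E_{21}&\lambda_1&m_1(1-\gamma_1)/\gamma_1&R_2&-k_2(1-\epsilon_2)/\epsilon_2
\end{array}
\]
The decliner in each row is the invader in the next, cyclically. The product of the rates of decline, divided by the product of the rates of invasion, is $\rho_c/\rho_e>1$. So there are weights $w_\nu>0$ such that $\Psi=\sum_\nu w_\nu G_\nu$ is negative at all four states. Fix $r>0$ small enough to preserve all these signs.

The boundary $\partial$ of the orthant is the union of four invariant three-dimensional faces, and each face is a web without cycles. Each face contains two consecutive states of the table. Within that face, the first is hyperbolic with one unstable direction and the second is a sink. By Appendix \ref{app:suff}, including \eqref{barb}, the sink attracts the whole interior of the face.

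The unstable branch of the first state therefore ends at the second, and its closure is asymptotically stable within the face. These four connections form a heteroclinic cycle $\Gamma$ that is asymptotically stable within $\partial$.

Choose a compact neighborhood $\mathcal N_0$ of $\Gamma$ in the orthant such that $\mathcal N_0\cap\partial$ is uniformly attracted to $\Gamma$. Any limit of long-time occupation measures of orbits starting in $\mathcal N_0\cap\partial$ is an invariant measure on $\Gamma$. Such a measure is carried by the four steady states, so it gives $\Psi$ a negative mean. By compactness there is a time $t_*$ such that every solution starting in $\mathcal N_0\cap\partial$ lies in the relative interior of $\mathcal N_0$ at time $t_*$ and has $\int_0^{t_*}\Psi\,dt<-2$.

Put $\Pi=\prod_\nu z_\nu^{w_\nu}$, so that $d\ln\Pi/dt=\Psi$ without forcing. Take $\delta$ and $\eta$ small. By continuity, every $\eta$-forced solution starting in $\mathcal N_0\cap\{\Pi\le\delta\}$ is again in $\mathcal N_0$ at time $t_*$, with $\Pi$ reduced by at least a factor 2. In between, $\Pi$ grows by at most a constant factor $C$ independent of $\delta$.

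Iterating gives a trap inside $\{\Pi\le C\delta\}$. It omits $z^\circ$ when $\delta$ is small, so Lemma \ref{lift}(B) applies. The limit set of an unforced solution from this region is a compact invariant subset of $\partial$ lying in the basin of $\Gamma$, and is therefore contained in $\Gamma$. This proves Theorem \ref{two}(2).

\section{The ring with $n=2$: derivation of the outbreak cycle}\label{app:out}

\subsection*{Model setup}

Let $\rho_c<\rho_e<1$. We will choose $m$, $k$ and a constant $\ell>0$ below. For a large parameter $H$, set
\[
r_1=\frac{\hat c_{11}}{\ell H},\qquad r_2=0,\qquad F(x)=\ell\big(1-\exp(-x/\ell)\big).
\]
We make $r_2$ positive at the end. We measure rarity by the \emph{depths}
\[
X_i=-\frac{\ln\lambda_i}{m_iH},\qquad Y_\alpha=-\frac{\ln R_\alpha}{k_\alpha H}.
\]
Logarithmic rescalings of this kind are familiar from the study of heteroclinic networks \cite{hs,adp}. The depths obey
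\begin{equation}
H\dot X_i=1-\sum_\alpha\hat c_{i\alpha}R_\alpha,\qquad
H\dot Y_\alpha=-1+\frac{r_\alpha}{k_\alpha}R_\alpha+\sum_i\hat e_{i\alpha}\lambda_i .
\label{depth}
\end{equation}
Fix $\theta>0$ with $\theta(\hat c_{i1}+\hat c_{i2})\le\frac12$ for $i=1,2$. The next lemma describes an outbreak of consumer $i$ on resource $\alpha$ and the quiet period that follows it.

\begin{lemma}\label{burst}
Let $(i,\alpha)$ be $(1,1)$, $(1,2)$ or $(2,2)$, and let $j$ and $\beta$ be the other consumer and resource. Consider solutions with $H\to\infty$, $R_\alpha(0)=\theta$ and $(X_i,X_j,Y_\beta)(0)\to(x_i,x_j,y_\beta)$, where the three limits are positive. Put $s=F(x_i)$ if $\alpha=1$ and $s=x_i$ if $\alpha=2$, and define
\begin{equation}
x_i^+=0,\qquad x_j^+=x_j-\frac{\hat c_{j\alpha}}{\hat c_{i\alpha}}x_i,\qquad
y_\alpha^+=s,\qquad y_\beta^+=y_\beta+\frac{\hat e_{i\beta}}{\hat e_{i\alpha}}s .
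\label{jump}
\end{equation}
Assume that $x_j^+>0$ and $y_1^+\ne y_2^+$, and let $\tau=\min(y_1^+,y_2^+)$. Then the first time after $\sqrt H$ at which a resource reaches $\theta$ is $H(\tau+o(1))$. That resource is the one with the smaller $y^+$, and the crossing is transversal. At that time the depths converge to $(x_1^++\tau,\;x_2^++\tau,\;y_1^+-\tau,\;y_2^+-\tau)$.
\end{lemma}

\begin{proof}
\emph{Step 1: only one pair is active on $[0,\sqrt H]$.} On this interval all abundances are at most $\exp O(\sqrt H)$, by the remark after \eqref{biomass}. In particular $X_i\ge-o(1)$. The resource $R_\beta$ grows at rate at most $k_\beta$, so it remains exponentially small in $H$.

By \eqref{depth}, the combination $X_j-(\hat c_{j\alpha}/\hat c_{i\alpha})X_i$ changes by $o(1)$. Hence $X_j\ge x_j^+-o(1)$, and $\lambda_j$ also remains exponentially small.

Write $p=\hat e_{i\alpha}\lambda_i$, $q=\hat c_{i\alpha}R_\alpha$, $m=m_i$ and $k=k_\alpha$. Up to errors exponentially small in $H$,
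\begin{equation}
\frac{d\ln p}{dt}=m(q-1),\qquad \frac{d\ln q}{dt}=k(1-\sigma q-p),
\label{pair}
\end{equation}
where $\sigma=1/(k\ell H)$ if $\alpha=1$ and $\sigma=0$ if $\alpha=2$. Quotients by $\sigma$ below are read as limits when $\sigma=0$.

\emph{Step 2: the bloom.} Let $t_0$ be the first time at which $p=1/H$, or $\sqrt H$ if that is earlier. Put $I(t)=\int_0^tq$. For $t\le t_0$ we have $\int_0^tp\le H^{-1/2}$. The second equation in \eqref{pair}, followed by a further integration, gives
\begin{equation}
q\exp(k\sigma I)=q(0)\exp(kt)\,(1+o(1)),\qquad
\frac{\exp(k\sigma I)-1}{\sigma}=q(0)\big(\exp(kt)-1\big)(1+o(1)).
\label{bloom}
\end{equation}
The first equation in \eqref{pair} gives $I\le H(x_i+o(1))$ for $t\leq t_0$. With \eqref{bloom} this forces $t_0=O(\ln H)$. So $p(t_0)=1/H$, and therefore $I(t_0)=H(x_i+o(1))$. In particular $t_0\to\infty$. Dividing the two relations in \eqref{bloom}, we obtain
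\[
q(t_0)=\frac{1-\exp(-k\sigma I(t_0))}{\sigma}\,(1+o(1))=kH(s+o(1)).
\]

\emph{Step 3: the crash.} Let $W=(p-\ln p)/m+(q-\ln q)/k$. Then $W(t_0)=H(s+o(1))$. Up to an exponentially small error,
\[
\dot W=-\sigma q(q-1)\le\sigma/4 .
\]
So $W=O(H)$ on $[t_0,\sqrt H]$, and $p$, $q$ and $|\ln q|$ are all $O(H)$ there. Integrating \eqref{pair} over this interval gives
\[
\int q=O(\sqrt H),\qquad \int p=O(H),\qquad \ln p\ge-O(\sqrt H).
\]
Hence $\sigma\int q^2=O(\sqrt H)$, and $W=H(s+o(1))$ throughout the interval.

Since $\int(p+q)=O(H)$, there is a time $t_1\in[t_0,\sqrt H]$ with $p+q=O(\sqrt H)$. At that time every term of $W$ except $-(\ln q)/k$ is $o(H)$. Thus $X_i(t_1)\to0$ and $Y_\alpha(t_1)\to s$.

Step 1 now gives $X_j(t_1)\to x_j^+$. Also $r_\alpha\int_0^{t_1}R_\alpha=O(1)$. So by \eqref{depth} the combination $Y_\beta-(\hat e_{i\beta}/\hat e_{i\alpha})Y_\alpha$ changes by $o(1)$ on $[0,t_1]$, and $Y_\beta(t_1)\to y_\beta^+$.

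\emph{Step 4: the quiet period.} After $t_1$, and as long as both resources are at most $\theta$, each consumer decays at a rate of at least half its mortality. The time integrals of the consumer abundances are therefore $O(\sqrt H)$. By \eqref{depth}, each resource has depth $y^+-t/H+o(1)$ for $t=O(H)$. This identifies the crossing time and the resource that crosses.

Both resources are below $1/H$ except during the last $o(H)$ units of time. Their time integrals are therefore $o(H)$, and each consumer depth increases by $\tau+o(1)$. At the crossing both consumers are exponentially small, so the crossing resource has a positive growth rate.
\end{proof}

\subsection*{The limiting return map}

Start at $R_1=\theta$ with limiting depths $(x_1,x_2,y_2)$. Apply Lemma \ref{burst} to the outbreaks $(1,1)$, $(1,2)$, $(2,2)$ in this order. We check its hypotheses below. Let $s_1,s_2,s_3$ be the depths of the responding consumers at the starts of the three outbreaks. From \eqref{jump} and \eqref{ratios},
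\[
s_1=x_1,\qquad s_2=y_2+\epsilon_1F(s_1),\qquad s_3=x_2-\gamma_1s_1+(2-1/\gamma_2)s_2 .
\]
These are smooth coordinates on the section $\{R_1=\theta\}$. The depths immediately after each outbreak are
\begin{equation}
\begin{array}{c|c|c|c}
\text{outbreak}&(x_1^+,x_2^+)&(y_1^+,y_2^+)&\text{quiet time}\\\hline
(1,1)&(0,\;x_2-\gamma_1s_1)&(F(s_1),\;s_2)&s_2\\
(1,2)&(0,\;s_3-s_2)&(F(s_1)+(1/\epsilon_1-1)s_2,\;s_2)&s_2\\
(2,2)&(s_2-\gamma_2s_3,\;0)&(\tau,\;s_3)&\tau
\end{array}
\label{table}
\end{equation}
where now
\[
\tau=F(s_1)+(1/\epsilon_1-2)s_2+\epsilon_2s_3 .
\]
After the third quiet period we are back on the section, with $(x_1,x_2,y_2)=(s_2-\gamma_2s_3+\tau,\;\tau,\;s_3-\tau)$. So the limiting return map $\Phi$ is
\begin{equation}
s_1'=s_2-\gamma_2s_3+\tau,\qquad
s_2'=s_3-\tau+\epsilon_1F(s_1'),\qquad
s_3'=\tau-\gamma_1s_1'+(2-1/\gamma_2)s_2' .
\label{map}
\end{equation}

\subsection*{An explicit fixed point}

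For small $\delta\ge0$ put
\[
s_2=1,\qquad s_3=1+\delta,\qquad s_1=\frac{2-s_3}{1-(1-\rho_c)s_3/3},\qquad
\gamma_2=1-\frac{(1-\rho_c)s_1}{3},\qquad \epsilon_1=1-\frac{(1-\rho_e)s_3}{3}.
\]
Choose $m$ and $k$ to realize these values, so that $\gamma_1=\rho_c/\gamma_2$ and $\epsilon_2=\rho_e/\epsilon_1$.

The hypothesis $\rho_c<\rho_e$ is equivalent to $(2-s_3)/\epsilon_1<s_1$. As $\ell$ runs from $0$ to $\infty$, $F(s_1)$ increases from $0$ to $s_1$. So there is a unique $\ell$, depending continuously on $\delta$, with
\[
F(s_1)=(2-s_3)/\epsilon_1 .
\]
With these choices $\tau=(3-s_3+\rho_es_3)/\epsilon_1-2=1$. Next, $s_1'=2-\gamma_2s_3=s_1$ and $s_2'=1$. Finally $\gamma_2(3-s_3)=1+\rho_cs_1$, which gives $s_3'=s_3$. We have found a fixed point of \eqref{map}.

Introduce
\[
u=\frac{1-\rho_e}{2+\rho_e},\qquad v=\frac{1-\rho_c}{2+\rho_c},\qquad\text{so that}\qquad 0<u<v<\tfrac12 .
\]
At $\delta=0$ we have
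\[
s_1=1+v,\quad F(s_1)=1+u,\quad \epsilon_1=\frac1{1+u},\quad\epsilon_2=1-2u,\quad\gamma_1=\frac{1-2v}{1-v^2},\quad\gamma_2=1-v .
\]
In particular, all four ratios are less than 1 for small $\delta$.

Lemma \ref{burst} requires two strict inequalities in each row of \eqref{table}. The depth of the other consumer must be positive, and the intended resource must have the smaller depth. At the fixed point $x_2=\tau=1$, and the margins in the three rows are
\[
\Big(\frac{v}{1-v}+O(\delta),\;u+O(\delta)\Big),\qquad
\big(\delta,\;2u+O(\delta)\big),\qquad
\big(v+O(\delta),\;\delta\big).
\]
All six are positive for small $\delta>0$. So the three outbreaks occur in the stated order for all limiting depths near the fixed point.

\subsection*{Stability of the fixed point}

By continuity it is enough to show that at $\delta=0$ all eigenvalues of the derivative of \eqref{map} lie inside the unit circle. Let $\kappa=F'(s_1)$ and $\phi=\kappa(1+v)/(1+u)$. Strict concavity gives $0<\kappa<F(s_1)/s_1$, so that $0<\kappa<\phi<1$.

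Linearize \eqref{map} and set the primed perturbations equal to $\mu$ times the unprimed ones. This gives the characteristic polynomial
\[
P(\mu)=\det\begin{pmatrix}
\mu-\kappa&-u&2u-v\\[3pt]
\kappa-\dfrac{\kappa\mu}{1+u}&\mu-1+u&-2u\\[9pt]
\dfrac{1-2v}{1-v^2}\mu-\kappa&\;1-u-\dfrac{1-2v}{1-v}\mu\;&\mu-1+2u
\end{pmatrix}
=(\mu-\kappa)(\mu-1)^2+A\mu(\mu-1)+D\mu ,
\]
where
\[
A=\frac{N(1-\phi)+uv(3+v)}{1-v^2},\qquad D=\frac{3uv(1-\phi)}{1-v^2},\qquad N=v-u+3uv-2v^2 .
\]
The quantity $N$ is affine in $u$. It equals $v(1-2v)$ at $u=0$ and $v^2$ at $u=v$. So $0<N<\frac14$, and therefore
\[
\frac{3uv}{1-v^2}<A<\frac43\Big(\frac14+\frac78\Big)=\frac32,\qquad 0<D<(1-\phi)A<(1-\kappa)A .
\]

The Schur--Cohn--Jury criterion \cite{jury} states that a real cubic $P=\mu^3+p_2\mu^2+p_1\mu+p_0$ has all its roots in the open unit disk if $P(1)>0$, $P(-1)<0$ and $|p_1-p_0p_2|<1-p_0^2$. Here $p_0=-\kappa$, and
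\[
P(1)=D>0,\qquad P(-1)=-4(1+\kappa)+2A-D<0,\qquad p_1-p_0p_2=1-\kappa^2-\big[(1-\kappa)A-D\big].
\]
The bracket lies strictly between $0$ and $2(1-\kappa^2)$. So the criterion holds for every $0<\rho_c<\rho_e<1$.

\subsection*{Return to the differential equations}

Fix a small $\delta>0$. The fixed point is linearly stable, so there is a small closed ellipsoid $\mathcal E$ around it that $\Phi$ maps into its interior. We take $\mathcal E$ small enough that the six inequalities hold on it.

Lemma \ref{burst} applies to every convergent sequence of initial data in $\mathcal E$. Hence the true return maps after three outbreaks converge to $\Phi$ uniformly on $\mathcal E$ as $H\to\infty$. Fix $H$ so large that the true map also sends $\mathcal E$ into its interior, and that $z^\circ$ exists.

The orbit segments from $\mathcal E$ back to $\mathcal E$ have durations bounded above and below, and they end with transversal crossings. Their union is a compact set of positive states containing no steady state. Let $\mathcal N$ be a compact neighborhood of this union, inside the open orthant, that omits $z^\circ$. For small $\eta$, every $\eta$-forced solution starting in $\mathcal E$ returns to $\mathcal E$ without leaving $\mathcal N$. By induction it does so forever. The same is true for all initial states in a small open ball of $\mathbb R^4$ around a point of $\mathcal E$. So $\mathcal N$ is a trap.

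A small positive $r_2$ acts on $\mathcal N$ as a forcing smaller than $\eta/2$, and it moves $z^\circ$ only slightly. So $\mathcal N$ remains a trap that omits $z^\circ$, and Lemma \ref{lift}(B) applies. The return map is still a continuous map of $\mathcal E$ into itself. Brouwer's theorem gives a fixed point, which is a nonconstant positive periodic solution. This proves Theorem \ref{two}(3) and completes the proof of Theorem \ref{main}.

\section{Derivation of the local converse for generalized models}

We prove Theorem \ref{nonlin}.

\emph{Choice of two consumers.} Since $(c,e)$ is not reciprocal, there are two consumers, labeled 1 and 2, for which the vectors $\xi_\alpha=c_{2\alpha}/c_{1\alpha}$ and $\zeta_\alpha=e_{2\alpha}/e_{1\alpha}$ are not proportional. Each vector has distinct entries, because no $2\times2$ minor vanishes.

Suppose that both $\zeta_\alpha=A\xi_\alpha+B$ and $1/\zeta_\alpha=A'/\xi_\alpha+B'$ for all $\alpha$. Then $A,A'\ne0$. The equation $(A\xi+B)(A'+B'\xi)=\xi$ has at least three roots, so it holds identically. This gives $B=0$, a contradiction. After exchanging the two consumers if necessary, we may therefore assume that $\zeta$ is not an affine function of $\xi$.

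All other consumers will be absent, with mortalities too large for them to invade. From now on $c$ and $e$ denote the first two rows.

\emph{Choice of turnover speeds.} Pick a resource $\beta$ for which $\xi_\beta$ is neither the largest nor the smallest entry of $\xi$. The linear forms
\[
\pi\mapsto\sum_\alpha\pi_\alpha(\xi_\beta-\xi_\alpha),\qquad \pi\mapsto\sum_\alpha\pi_\alpha(\zeta_\beta-\zeta_\alpha)
\]
are linearly independent, and the first vanishes at some positive $\pi$. So they have opposite signs on a nonempty open cone of positive vectors.

Choose $\pi$ in this cone with $\sum_\alpha\pi_\alpha=1$, and denote averages with respect to $\pi$ by bars. Then
\begin{equation}
(\xi_\beta-\bar\xi)(\zeta_\beta-\bar\zeta)<0 .
\label{neg}
\end{equation}
The covariance $C=\overline{\xi\zeta}-\bar\xi\bar\zeta=\sum_{\alpha<\alpha'}\pi_\alpha\pi_{\alpha'}(\xi_\alpha-\xi_{\alpha'})(\zeta_\alpha-\zeta_{\alpha'})$ is a nonzero homogeneous polynomial in $\pi$, so we can also require $C\ne0$. Put $\omega_\alpha=\pi_\alpha/(c_{1\alpha}e_{1\alpha})$ and $\Omega=\diag\omega$.

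\emph{An unstable limiting matrix.} For $x>0$, $\Lambda=\diag(1,x)$ and a diagonal matrix $\Delta$, let
\[
J=\begin{pmatrix}0&\Lambda c\\-\Omega e^T&-\Delta\end{pmatrix},\qquad T=\Omega e^T\Lambda c .
\]
A number $\chi\ne0$ is an eigenvalue of $J$ exactly when $\det(\chi^2+\chi\Delta+T)=0$. The nonzero eigenvalues of $T$, with multiplicity, are those of
\[
\Lambda c\,\Omega e^T=\begin{pmatrix}1&\bar\zeta\\ x\bar\xi&x\,\overline{\xi\zeta}\end{pmatrix}.
\]
So for small $x$, $T$ has a simple real eigenvalue $\mu=Cx+O(x^2)$. As $x\to0$, its right and left eigenvectors $y$ and $y'$ can be normalized to converge to $\Omega e^T(-\bar\zeta,1)^T$ and $c^T(-\bar\xi,1)^T$. Hence
\[
y'_\alpha y_\alpha\to\pi_\alpha(\xi_\alpha-\bar\xi)(\zeta_\alpha-\bar\zeta),\qquad y'\cdot y\to C .
\]
Fix a small $x$. If $C<0$, then at $\Delta=0$ the matrix $J$ has the positive eigenvalue $\sqrt{-\mu}$.

If $C>0$, then at $\Delta=0$ it has a simple imaginary eigenvalue $\chi$ with $\chi^2=-\mu$. First-order perturbation theory and \eqref{neg} give
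\[
\frac{\partial\chi}{\partial\Delta_{\beta\beta}}=-\frac{y'_\beta y_\beta}{2\,y'\cdot y}>0 .
\]
Damping resource $\beta$ thus amplifies this oscillation. In either case, continuity gives a diagonal matrix $\Delta$ with positive entries for which $J$ has an eigenvalue with positive real part.

\emph{Realizing $J$.} For small $\eta>0$ take $(\lambda_1^\circ,\lambda_2^\circ)=\eta^2(1,x)$, and $m_i=g_i(\R^\circ)$ for $i=1,2$. Put $r_\alpha=\eta\Delta_{\alpha\alpha}/(\omega_\alpha R_\alpha^\circ)$ for a self-renewing resource, and $r_\alpha=\eta\Delta_{\alpha\alpha}/\omega_\alpha$ for an externally supplied one. Determine $k_\alpha>0$ from $h_\alpha(R_\alpha^\circ)=\sum_i\lambda_i^\circ e_{i\alpha}$.

This defines an uninvadable steady state of \eqref{general}. For both types of supply, $\omega_\alpha h_\alpha'(R_\alpha^\circ)=-\eta\Delta_{\alpha\alpha}+O(\eta^2)$. The Jacobian is block triangular. After consumer perturbations are rescaled by $\eta$, the block for the populations present is $\eta J+O(\eta^2)$. It has an eigenvalue with positive real part when $\eta$ is small, which proves Theorem \ref{nonlin}.

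\end{document}
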